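# Symbolic construction of flat GR(1) contracts with one history bit for synchronous systems with full information

Claude

*Autonomous unpublished manuscript*

## Abstract

This work studies how to divide a GR(1) objective among the cooperating players of a finite, turn-based, synchronous game with full information. Filippidis and Murray found an obstruction to GR(1) contracts whose liveness predicates are sets of states. They overcame it with nested games and with variables that announce the current goal. We prove that a single history bit suffices, for any number of players and goals. Each player receives one GR(1) formula over states, the assumptions form an acyclic chain, and the contract admits exactly the plays that satisfy the objective. If the contract may forbid some moves, then no auxiliary variable is needed. If it may neither add variables nor forbid moves inside the cooperative winning set, then the required rank can be linear in the number of states, already for two players and one goal. For $n$ players, $N$ states and $m$ recurrence goals, the contracts are constructed with $O(N^2+nmN)$ symbolic operations.

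## 1 Introduction

A system built from modules can be developed in parts only if each part has a specification of its own. These specifications have to meet two demands. Each must be implementable without knowledge of how the others are implemented, and any choice of implementations must together achieve the purpose of the system. A collection of such specifications is a *contract*.

The form of a contract determines how useful it is. If the module specifications lie in the fragment of temporal logic called generalized reactivity of rank 1, or GR(1), then each module can be synthesized in time polynomial in the number of states [7]. If the contract introduces shared variables, then the modules must maintain them, and the state space grows. If it excludes correct behaviors, then it takes decisions away from the implementers.

We determine how far these concerns conflict when all modules cooperate and observe the entire state. One Boolean variable is enough to stay in GR(1) without excluding any correct behavior. Without it, no bounded rank is enough.

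## 2 Modular design by contract

Liveness assumptions cannot justify one another in a circle, so compositional proof rules either order them or allow circularity only for safety [5, 6]. An algorithm that constructs contracts has to find such an order.

Filippidis and Murray [1] posed this problem for recurrence goals. They gave a two-player game with seven nodes in which the first player is helped neither by a recurrence assumption over nodes, nor by a restriction of the second player's moves. Their construction, presented for two players, assigns a stack of nested games to each goal. It uses $O(N^2)$ predecessor computations per goal. The players take turns as leader and announce the current goal in an integer variable, a coordination that [1] regards as unavoidable.

The conference version [2] proves that contracts with nested GR(1) properties and communication variables always exist. Later work treats the hiding of variables [3]. The thesis [4] proves that memoryless GR(1) contracts that preserve safety need not exist, and that GR(1) contracts exist once history-determined variables are added. Its supplement flattens a nested property with a counter that ranges up to the nesting depth, which is bounded by the number of states. We know of no earlier bound on the auxiliary state that is independent of the game.

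## 3 Games

Chatterjee, Henzinger and Jobstmann [8] construct environment assumptions from the cooperative winning set and from strong fairness on edges. Anand, Mallik, Nayak and Schmuck [9] obtain assumptions that retain every cooperatively winning play. Anand, Nayak and Schmuck [10] use these to negotiate contracts between two players with parity objectives. Nayak and Schmuck [11] consider several players, with an additional equilibrium requirement.

The contracts that we call exact correspond to the independently realizable, maximally cooperative specifications of [10]. The templates in [9, 10] are conjunctions of fairness conditions on groups of edges, and their number can grow with the graph. The negotiation in [10] has the advantage that the players need not share their objectives, whereas our construction is centralized.

A condition over edges can be turned into one over nodes by enlarging the graph; see [12]. The difficulty here is to do so with two copies of the graph, or with one.

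## 4 Proposed approach

The results for $m$ recurrence goals, with predicates over nodes, are as follows.

| Auxiliary state | Moves forbidden inside the cooperative winning set | Rank per player | Result |
|---|---|---|---|
| one history bit | none | 1 | Theorem 14(ii) |
| none | some, but none of the last player | 1 | Theorem 14(i) |
| none | none | its number of branching nodes, in the worst case | Theorem 6 |

Theorem 14 is the main result. It also applies when the objective is itself a GR(1) implication. Each player guarantees at most $2m$ recurrence formulas, and no goal is announced. Corollary 15 treats arbitrary Boolean combinations of recurrence formulas.

The construction fixes a route toward each goal. Player $j$ guarantees that, infinitely often, the goal is visited or a player with a smaller index leaves the route. In return it assumes the guarantee of player $j+1$. For two players and one goal, a condition of this kind is sketched in [1, §7.2], where it is also noted that a history variable can record it. Recording these conditions directly would take one bit per goal.

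To avoid this cost, we delete edges, one player after another, for as long as strong connectivity is preserved. Each remaining departure from a route then increases a certain integer function of the node by exactly one, while the other remaining moves never increase it. So infinitely many departures occur exactly when both parities of the function recur, and this is a condition over nodes. The deleted edges are the same for all goals. They can either be forbidden or be recorded in one bit.

## 5 Preliminaries

### 5.1 Turn-based synchronous games

A *game* with $n\ge2$ players is a directed graph $(V,E)$ with $N$ nodes, partitioned into sets $V_0,\dots,V_{n-1}$. Every edge that starts in $V_j$ ends in $V_{(j+1)\bmod n}$. Player $j$ owns the nodes in $V_j$ and the edges that leave them. For $S\subseteq V$ and $F\subseteq E$, we write $(S,F)$ for the graph with nodes $S$ and edges $F\cap(S\times S)$.

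A *play* is an infinite path. A *strategy* of player $j$ assigns a successor to each finite path that ends in $V_j$.

### 5.2 Temporal properties

For a set $X$ of nodes or of edges, the *recurrence formula* $\Box\Diamond X$ holds on a play that meets $X$ infinitely often. All formulas below are Boolean combinations of recurrence formulas, so their truth does not depend on finite prefixes. A formula is *over nodes* if all its sets are sets of nodes. Its truth then depends only on the *limit set* of the play, which consists of the nodes visited infinitely often.

A *GR(1) formula* is an implication between two conjunctions of recurrence formulas. A formula has *rank* $t$ if it is a conjunction of $t$ GR(1) formulas. Empty conjunctions are true.

Unless stated otherwise, the objective is the formula over nodes

$$
\Phi=(\mathcal A\to\mathcal G),\qquad
\mathcal A=\bigwedge_{k<a}\Box\Diamond A_k,\qquad
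\mathcal G=\bigwedge_{r<m}\Box\Diamond G_r, \tag{1}
$$

with $a\ge0$ and $m\ge1$. The setting of [1] is $a=0$, with the goals of all players collected in $\mathcal G$.

The *cooperative winning set* $C$ consists of the nodes where some play that satisfies $\Phi$ starts. We assume $C\neq\emptyset$, and put $E_C=E\cap(C\times C)$. Every play that satisfies $\Phi$ stays in $C$, so every node in $C$ has a successor in $C$.

### 5.3 Contracts

**Definition 1 (Contract).** A *contract* consists of a set $H\subseteq E_C$ that gives every node in $C$ a successor, and of formulas $\psi_0,\dots,\psi_{n-1}$, with two properties.

- *Realizability.* Each player $j$ has a strategy in $(C,H)$ such that every play of $(C,H)$ that follows it, from any node, satisfies $\psi_j$.
- *Soundness.* Every play of $(C,H)$ that satisfies all the $\psi_j$ satisfies $\Phi$.

The contract is *safety-preserving* if $H=E_C$. It is *exact* if, in addition, every play that satisfies $\Phi$ satisfies all the $\psi_j$.

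In the notation of [1], module $j$ receives a strict implication. It must move along $H$ for as long as the others have done so, and must satisfy $\psi_j$ if they always do. No module can be the first to leave $H$. So any implementations of these specifications, started in $C$, together satisfy $\Phi$.

**Definition 2 (Chain).** A contract for (1) is a *chain* if

$$
\psi_j=\big((\mathcal A\wedge L_{j+1})\to L_j\big),
$$

where each $L_j$ is a conjunction of recurrence formulas, $L_0=\mathcal G$, and $L_n=\top$.

In a chain, each player has one GR(1) formula. Apart from $\mathcal A$, its liveness assumption is the guarantee of the next player.

**Definition 3 (History bit).** For $U\subseteq E_C$, the *extension by $U$* is the game with nodes $C\times\{0,1\}$ and edges $(u,\beta)\to(v,\beta')$, where $(u,v)\in E_C$, and $\beta'=1$ exactly when $(u,v)\in U$. Owners and predicates are inherited from the first component.

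The bit depends only on the last move, and gives no player a new choice. A contract for the extension must be realizable from both values of the bit.

## 6 Nonexistence of safety-preserving contracts of bounded rank

We first show that, over the original nodes, a larger constant rank does not remove the obstruction. Call a node of $C$ *branching* if it has at least two successors in $C$.

**Proposition 4 (Lower bound).**

ASSUME: $n\ge2$, $t\ge1$, $q=nt$, and $\alpha(b)=-(n-1)(b+1)$. The nodes are the integers from $\alpha(q)$ to $q$, and node $x$ belongs to player $x\bmod n$. There are forward edges $x\to x+1$ for $x<q$, and back edges $b\to\alpha(b)$ for $0\le b\le q$. The objective is $\Box\Diamond\{q\}$.

PROVE: This is a synchronous game with $n(nt+1)$ nodes, in which each player has $t$ branching nodes. In a safety-preserving contract over nodes, no player has a formula of rank less than $t$.

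*Proof.*

⟨1⟩1. *The game has the stated form, and $C=V$.*

We have $\alpha(b)\equiv b+1\pmod n$, so all edges respect the turn order. The forward edges and the back edge at $q$ form a cycle through all $n(q+1)$ nodes. The branching nodes are $0,\dots,q-1$.

⟨1⟩2. *The limit sets are exactly the intervals $K_b=\{\alpha(b),\dots,b\}$ for $0\le b\le q$, and $K_0\subset\dots\subset K_q$.*

Each $K_b$ is the node set of a cycle. Conversely, let $b$ be the largest node in a limit set. The play takes a back edge at $b$ infinitely often, so $b\ge0$. It returns from $\alpha(b)$ to $b$ and can rise only by unit steps, so the limit set contains $K_b$. The smallest node in the limit set is entered by a back edge from some $c\le b$, so it equals $\alpha(c)\ge\alpha(b)$.

⟨1⟩3. *In a safety-preserving contract over nodes, $\psi_j$ is false on $K_b$ exactly when $b<q$ and player $j$ owns $b$.*

We use induction on $b$.

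- ⟨2⟩1. Suppose that $b=q$, or that player $j$ does not own $b$. Start at node $0$, and let player $j$ use its realizing strategy. Let the other players move forward below $b$, and back at $b$. The play never exceeds $b$, so its limit set is $K_c$ for some $c\le b$. If $c<b$, then the back edge at $c$ is used, so player $j$ owns $c$. By induction $\psi_j$ is then false on the play, contrary to realizability. Hence $c=b$, and $\psi_j$ is true on $K_b$.
- ⟨2⟩2. If $b<q$, then $K_b$ misses the goal. By soundness, some $\psi_j$ is false on $K_b$. By ⟨2⟩1, it is the formula of the owner of $b$.

⟨1⟩4. *If a GR(1) formula over nodes is false on $K_b$ and on $K_c$, with $b<c$, then it is false on $K_{b+1}$.*

Every set in its antecedent meets $K_b$, and so meets $K_{b+1}$. Some set in its consequent misses $K_c$, and so misses $K_{b+1}$.

⟨1⟩5. Q.E.D.

By ⟨1⟩3, each of the $t$ sets $K_j,K_{j+n},\dots,K_{j+(t-1)n}$ falsifies a conjunct of $\psi_j$. Suppose that two of them, $K_b\subset K_c$, falsify the same conjunct. Then $\psi_j$ is false on $K_{b+1}$ by ⟨1⟩4. Player $j$ does not own $b+1$, so this contradicts ⟨1⟩3. ∎

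The last two steps are the alternating-chain argument of Wagner [13]. The matching upper bound uses strong fairness, as in [8].

**Proposition 5 (Upper bound).** If $a=0$, then there is an exact contract over nodes in which the rank of $\psi_j$ is the number of branching nodes of player $j$.

*Proof.* Let $\psi_j$ be the conjunction, over the branching nodes $v$ of player $j$, of

$$
\Box\Diamond\{v\}\to\bigwedge_{w:(v,w)\in E_C}\ \bigwedge_{r<m}\Box\Diamond(\{w\}\cup G_r).
$$

The player realizes $\psi_j$ by cycling through the successors of each of its nodes. Also, $\mathcal G$ implies $\psi_j$.

Suppose that a play of $(C,E_C)$ satisfies every $\psi_j$, but visits some $G_r$ only finitely often. Then its limit set is closed under $E_C$-successors. Every node in $C$ reaches $G_r$ within $C$, so the limit set meets $G_r$, a contradiction. ∎

Together, the two propositions give the following.

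**Theorem 6.** *For recurrence goals, there is always an exact contract over nodes in which a player with $t$ branching nodes has rank $t$. For all $n\ge2$ and $t\ge1$, there is a game with one goal, $n(nt+1)$ nodes and $t$ branching nodes per player, in which every safety-preserving contract over nodes needs rank $t$ for every player.*

For two players, the required rank is $(N-2)/4$.

*Remark.* Already for $t=2$, Proposition 4 excludes more contracts than the counterexample in [1], because it allows every player a conditional guarantee. The game in [1] has the edges

$$
s_0\leftrightarrow s_1,\quad s_1\to s_2,\quad s_2\leftrightarrow s_3,\quad s_3\to s_4,\quad s_4\to s_1,\quad s_4\to s_5\to s_6\to s_3. \tag{2}
$$

Player 0 owns $s_1,s_3,s_5$, and the goals are $\{s_6\}$ and $\{s_0\}$. In the sense of Definition 1, this game does have a safety-preserving contract of rank 1:

$$
\psi_0=\big(\Box\Diamond\{s_0,s_2\}\to(\Box\Diamond\{s_0\}\wedge\Box\Diamond\{s_4\})\big),\qquad
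\psi_1=\big(\Box\Diamond\{s_4\}\to(\Box\Diamond\{s_1\}\wedge\Box\Diamond\{s_5\})\big).
$$

Player 0 alternates at $s_1$ and always takes $s_3\to s_4$. Player 1 alternates at $s_4$. A play that eventually avoids $s_4$ violates $\psi_0$, and if $s_4$ recurs, then the two formulas imply both goals.

The next bound holds even if moves may be forbidden.

**Proposition 7 (Number of guarantees).** For all $n,m\ge2$, there is a game with $m$ recurrence goals in which every contract of GR(1) formulas over nodes has at least $m$ recurrence formulas in the consequent of $\psi_0$.

*Proof.* Take $m$ cycles of length $n$ that share exactly one node, owned by player 0. Let $G_r$ consist of the other nodes of cycle $r$.

The realizing strategies together produce a play that satisfies the objective. So $H=E$, and $\psi_0$ is true on the limit set $V$. The other players have no choices, so their formulas hold on all plays. By soundness, $\psi_0$ is false on each limit set $V\setminus G_r$.

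It follows that the antecedent of $\psi_0$ holds on $V$, so all sets in its consequent are nonempty. For each $r$, one of these sets misses $V\setminus G_r$, and so lies in $G_r$. The $G_r$ are disjoint, so these $m$ sets are distinct. ∎

## 7 Pruning the cooperative winning set

### 7.1 Terminal components

A strongly connected component of $(C,E_C)$ is *terminal* if no edge in $E_C$ leaves it. A terminal component is *full* if it meets every $G_r$. Let $W$ be the union of the full components.

Every terminal component contains a play that satisfies $\Phi$. If the component is not full, then this play violates $\mathcal G$, and so violates $\mathcal A$. The component therefore contains a simple cycle that misses some $A_k$. Fix one such cycle in each terminal component that is not full. For $a=0$, there are no such components.

Define a successor $\sigma(u)\in C$ for each $u\in C\setminus W$. On a fixed cycle, $\sigma$ follows the cycle. Elsewhere, it takes the first step of a shortest path to the union of $W$ and the fixed cycles. Such a path exists, because every node reaches a terminal component.

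### 7.2 Deleting edges in the order of the players

An edge of a strongly connected graph is *critical* if its removal destroys strong connectivity. The procedure below adapts the usual computation of a minimal strongly connected spanning subgraph (see [14]). It treats the players in order, and omits the last one.

**Algorithm 1 (Prune).**

1. Set $H\gets E_C$.
2. Remove from $H$ every edge $(u,v)$ of players $0,\dots,n-2$ with $u\notin W$ and $v\neq\sigma(u)$.
3. For each full component $S$, and for $j=0,\dots,n-2$ in this order:
   - (a) Let $T$ be the union of a spanning in-tree and a spanning out-tree of $(S,H)$ with a common root.
   - (b) Remove from $H$ the edges of player $j$ that start in $S$ and are not in $T$.
   - (c) For each edge $e\in T$ of player $j$ in turn, remove $e$ from $H$ if $(S,H\setminus\{e\})$ is strongly connected.
4. Return $H$ and $U=E_C\setminus H$.

From now on, $H$ and $U$ are the returned sets. For $0\le j<n$, let $U_j$ consist of the edges in $U$ that are owned by players with index less than $j$, and put $H_j=E_C\setminus U_j$. Then

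$$
E_C=H_0\supseteq H_1\supseteq\dots\supseteq H_{n-1}=H.
$$

**Proposition 8 (Invariant).** For each full component $S$ and each $j<n$, the graph $(S,H_j)$ is strongly connected. Each of its edges that is owned by a player $i<j$ is critical in it.

*Proof.* The algorithm holds the graph $(S,H_j)$ after treating players $0,\dots,j-1$ in $S$. Step 3(b) preserves strong connectivity because it retains $T$, and step 3(c) does so by its test.

A surviving edge of a player $i<j$ was critical when it was tested. At that time the graph contained $(S,H_j)$, so the edge is also critical in $(S,H_j)$. ∎

The graph $(S,H_j)$ still contains *all* edges in $S$ of players $j,\dots,n-1$. This is the purpose of the ordering, and the exact contract depends on it.

### 7.3 Routes to the goals

For each goal $r$ and each full component $S$, choose a node $g_{S,r}\in S\cap G_r$. Define the *route* $\tau_r:C\to C$ as follows.

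- For $u\in S\setminus\{g_{S,r}\}$, take the first step of a shortest path to $g_{S,r}$ in $(S,H)$.
- For $u=g_{S,r}$, take any $H$-successor.
- For $u\notin W$, take $\sigma(u)$.

All edges $(u,\tau_r(u))$ belong to $H$.

**Proposition 9 (Routes).** A play of $(C,E_C)$ that follows $\tau_r$ from some point on satisfies $\mathcal A\to\Box\Diamond G_r$.

*Proof.* If the play enters a full component $S$, then it stays there, and $\tau_r$ leads it to $g_{S,r}$ infinitely often. Otherwise it eventually follows $\sigma$ outside $W$. It then ends on a fixed cycle, and violates $\mathcal A$. ∎

## 8 Construction of recurrence assumptions

### 8.1 Assumptions over edges

For $j<n$, define the departures from route $r$ by the players before $j$:

$$
D_{j,r}=\{(u,v)\in E_C : u\in V_0\cup\dots\cup V_{j-1},\ v\neq\tau_r(u)\}.
$$

Note that $U_j\subseteq D_{j,r}$ for every $r$. Put

$$
\Lambda_j=\bigwedge_{r<m}\big(\Box\Diamond G_r\vee\Box\Diamond D_{j,r}\big),\qquad
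\Lambda_n=\top,\qquad
\theta_j=\big((\mathcal A\wedge\Lambda_{j+1})\to\Lambda_j\big).
$$

Since $D_{0,r}$ is empty, $\Lambda_0$ is equivalent to $\mathcal G$.

**Proposition 10 (Chain over edges).**

(a) On plays of $(C,E_C)$, the conjunction of the $\theta_j$ is equivalent to $\Phi$.

(b) Player $j$ has a strategy with $m$ memory states that takes only edges in $H$, such that every play of $(C,E_C)$ that follows it satisfies $\theta_j$.

*Proof.* (a) Suppose that $\mathcal A$ and all the $\theta_j$ hold. Starting from $\Lambda_n$, we obtain $\Lambda_{n-1},\dots,\Lambda_0$ in turn, and so $\mathcal G$. Conversely, $\neg\mathcal A$ implies every $\theta_j$. So does $\mathcal G$, because it implies every $\Lambda_j$.

(b) As in GR(1) synthesis [7], the player keeps a private counter $r$ modulo $m$, with any initial value. At its own nodes it follows $\tau_r$. After each move $(u,v)$, by any player, it advances the counter if $v\in G_r$ or $(u,v)\in D_{j,r}$.

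If the counter advances infinitely often, then it advances from each value infinitely often, so $\Lambda_j$ holds.

Otherwise the counter stops at some value $r$. From then on, $G_r$ is not visited, and players $0,\dots,j$ all follow $\tau_r$. If $j<n-1$, then conjunct $r$ of $\Lambda_{j+1}$ is false. If $j=n-1$, then the play follows $\tau_r$, so $\mathcal A$ is false by Proposition 9. In both cases the antecedent of $\theta_j$ is false. ∎

The counters of different players need not agree, so the current goal need not be announced.

### 8.2 Assumptions over nodes

The next lemma replaces a set of edges by two sets of nodes. Its proof uses a known relation between critical edges and edges that lie on all paths from a root [15], which we derive in the form needed.

**Lemma 11 (Parity).** Let $(S,F)$ be a finite strongly connected graph, and let $g\in S$. Let $D\subseteq F$ be a set of critical edges such that every node reaches $g$ without using $D$. Let $d(v)$ be the least number of edges from $D$ on a path from $g$ to $v$. Then an infinite path uses $D$ infinitely often if and only if $d$ is even infinitely often and odd infinitely often along it.

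*Proof.* For an edge $(u,v)\in F\setminus D$, extending an optimal path to $u$ gives

$$
d(v)\le d(u). \tag{3}
$$

Now let $e=(u,v)\in D$. There is a path from $u$ to $g$ that avoids $e$. If some path from $g$ to $v$ also avoided $e$, then these two paths would bypass $e$, and $e$ would not be critical. So every path from $g$ to $v$ uses $e$.

Before its first use of $e$, such a path reaches $u$, and so uses at least $d(u)$ edges from $D$. Thus $d(v)\ge d(u)+1$. Extending an optimal path to $u$ by $e$ gives the reverse inequality, so

$$
d(v)=d(u)+1. \tag{4}
$$

If an infinite path uses $D$ infinitely often, then both parities recur by (4). Otherwise, $d$ is eventually nonincreasing along it by (3), and so eventually constant. ∎

Fix $1\le j<n$ and $r<m$. For a node $v$ in a full component $S$, let $d_{j,r}(v)$ be the least number of edges from $D_{j,r}$ on a path from $g_{S,r}$ to $v$ in $(S,H_j)$. For $v\in C\setminus W$, let $d_{j,r}(v)=0$. Define

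$$
P^{p}_{j,r}=\{v\in C: d_{j,r}(v)\equiv p \pmod 2\},\qquad p\in\{0,1\}.
$$

**Proposition 12 (Translation).** On every play of $(C,E_C)$ that uses $U_j$ only finitely often, $\Lambda_j$ is equivalent to

$$
L_j=\bigwedge_{r<m}\ \bigwedge_{p\in\{0,1\}}\Box\Diamond\big(G_r\cup P^{p}_{j,r}\big). \tag{5}
$$

*Proof.* The two conjuncts of (5) for goal $r$ are together equivalent to $\Box\Diamond G_r\vee(\Box\Diamond P^0_{j,r}\wedge\Box\Diamond P^1_{j,r})$. So it suffices to show that

$$
\Box\Diamond D_{j,r}\iff\Box\Diamond P^0_{j,r}\wedge\Box\Diamond P^1_{j,r}. \tag{6}
$$

Suppose that the play never enters $W$. Then it never visits $P^1_{j,r}$. By step 2 of Algorithm 1, every edge in $D_{j,r}$ that starts outside $W$ belongs to $U_j$. So both sides of (6) are false.

Otherwise, a suffix of the play is a path in $(S,H_j)$, for some full component $S$. By Proposition 8, this graph is strongly connected, and its edges that belong to $D_{j,r}$ are critical. Every node in $S$ reaches $g_{S,r}$ along $\tau_r$, whose edges lie in $H_j\setminus D_{j,r}$. Lemma 11 now gives (6). ∎

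### 8.3 Complexity

A *symbolic operation* is one of the following: a Boolean operation or an emptiness test on sets of nodes or edges, a product of two sets of nodes, the choice of an element, or an image $\mathrm{Post}$ or preimage $\mathrm{Pre}$ under a set of edges. A star denotes reachability.

**Proposition 13 (Cost).** The sets $C$, $U$ and $P^p_{j,r}$, and the routes $\tau_r$, can be computed with $O(N^2+(a+nm)N)$ symbolic operations.

*Proof.* *Components.* Forward and backward searches find all strongly connected components with $O(N^2)$ operations. Testing them against the goals takes $O(mN)$. The greatest fixpoints $Z_k=\nu Z.\,(V\setminus A_k)\cap\mathrm{Pre}(Z)$ take $O(aN)$ in total. The set $C$ consists of the nodes that reach some $Z_k$, or a component that contains an edge and meets all goals.

Since $C$ is closed under predecessors, its components are among those already found. One image computation decides whether a component is terminal. In a terminal component $S$ that is not full, find $k$ with $S\cap Z_k\ne\emptyset$, and walk inside $Z_k$ until a node repeats. This yields the fixed cycle with $O(a+|S|)$ operations.

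*Trees and routes.* A breadth-first search, with one choice of edge per node, takes a number of operations linear in the number of nodes searched. So $\sigma$, the routes, and the trees of step 3(a) take $O((m+n)N)$ operations in total.

*Pruning.* An in-tree has at most one edge leaving each node, and an out-tree has at most one edge entering each node. So step 3(c) tests at most $|S\cap V_j|+|S\cap V_{j+1}|$ edges. Summing over $j$ and $S$ gives at most $2N$ tests. Each is one reachability computation, with $O(N)$ operations.

*Parities.* Fix $j$, $r$ and $S$, and put $F=H_j\setminus D_{j,r}$. The sets $X_\ell=\{v\in S:d_{j,r}(v)\le\ell\}$ satisfy

$$
X_0=\mathrm{Post}^*_F(\{g_{S,r}\}),\qquad
X_{\ell+1}=\mathrm{Post}^*_F\big(X_\ell\cup\mathrm{Post}_{H_j}(X_\ell)\big).
$$

They increase strictly until they equal $S$. Each image computation adds a node or completes a level, so there are $O(|S|)$ of them. Summing over $j$, $r$ and $S$ gives $O(nmN)$. ∎

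## 9 Flat contracts

The preceding results combine into the main theorem.

**Theorem 14.** *Consider a turn-based synchronous game with full information, $n\ge2$ players, $N$ nodes, and the GR(1) objective (1), with $C\ne\emptyset$. There is a set $U\subseteq E_C$, containing no edge of player $n-1$, such that:*

*(i) the game has a chain contract over nodes with $H=E_C\setminus U$, and no auxiliary variable;*

*(ii) the extension by $U$, which adds one history bit, has an exact chain contract over nodes.*

*In both contracts, each player guarantees at most $2m$ recurrence formulas, and has a realizing strategy with $m$ memory states. Both can be computed with $O(N^2+(a+nm)N)$ symbolic operations.*

*Proof.* Take $H$ and $U$ from Algorithm 1. The routes give every node in $C$ an $H$-successor.

(i) Use the formulas $L_j$ of (5) for $1\le j<n$, with $L_0=\mathcal G$ and $L_n=\top$. A play of $(C,H)$ never uses $U$. By Proposition 12, each $L_j$ is equivalent to $\Lambda_j$ on such a play, so each $\psi_j$ is equivalent to $\theta_j$. Proposition 10 gives soundness and realizability, because its strategies take only edges in $H$.

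(ii) For $1\le j<n$, put

$$
B_j=\{(v,1):v\in C\cap(V_1\cup\dots\cup V_j)\},\qquad
\widehat L_j=\bigwedge_{r<m}\ \bigwedge_{p\in\{0,1\}}\Box\Diamond\big(G_r\cup P^p_{j,r}\cup B_j\big),
$$

and let $\widehat L_0=\mathcal G$ and $\widehat L_n=\top$. A move ends in $V_1\cup\dots\cup V_j$ exactly when it is made by one of the players $0,\dots,j-1$. So a move of the extension ends in $B_j$ exactly when its underlying edge belongs to $U_j$.

Consider any play of the extension. If it uses $U_j$ infinitely often, then $\widehat L_j$ holds. So does $\Lambda_j$, because $U_j\subseteq D_{j,r}$ for every $r$. Otherwise the play visits $B_j$ only finitely often. Then $\widehat L_j$ is equivalent to $L_j$, which is equivalent to $\Lambda_j$ by Proposition 12.

Thus $\widehat L_j$ and $\Lambda_j$ agree on every play of the extension. By Proposition 10, the chain formed from the $\widehat L_j$ is realizable from every node, and its conjunction is equivalent to $\Phi$. No edge is forbidden, so the contract is exact.

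The bound on the number of operations is Proposition 13. ∎

Theorem 6 shows that the bit in (ii) cannot be omitted in general. Proposition 7 shows that the number of guarantees in (i) is optimal in the worst case, up to a factor of two.

For two players and recurrence goals, the cost is $O(N^2+mN)$, compared with the bound $O(mN^2)$ in [1]. Both bounds count operations, and say nothing about the sizes of binary decision diagrams.

Apart from the operation count, the turn order was used only to identify who set the bit. So the contract in (i) exists for every finite turn-based game. For two players, so does the contract in (ii), with $B_1=C\times\{1\}$, because only player 0 can set the bit.

The theorem also yields contracts for more general objectives, such as conjunctions of parity conditions. For these we assert existence only.

**Corollary 15.** *In a turn-based synchronous game, let $\Phi$ be any Boolean combination of the recurrence formulas over nodes $\Box\Diamond G_0,\dots,\Box\Diamond G_{m-1}$, with $C\neq\emptyset$.*

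*(i) There is a contract of GR(1) formulas over nodes, each with at most $2m$ recurrence formulas on either side. It may forbid moves, and uses no auxiliary variable.*

*(ii) With one history bit, there is an exact contract with formulas $\Phi\vee\chi_j$, where each $\chi_j$ is a formula over nodes of rank 2.*

*Proof.* (i) In each terminal component of $(C,E_C)$, choose the limit set $K$ of a play that satisfies $\Phi$. At nodes in $K$, retain only the edges into $K$. At all other nodes in $C$, retain one edge on a shortest path to the union of the chosen sets.

Let $G'_r$ be the union, over the chosen sets $K$, of $K\cap G_r$ if this is nonempty, and of $K$ otherwise. In the restricted game, the objective $\Phi'=\bigwedge_r\Box\Diamond G'_r$ has cooperative winning set $C$.

Every play of the restricted game ends in one chosen set $K$. If the play satisfies $\Phi'$, then it visits $G_r$ infinitely often exactly when $K$ meets $G_r$, so it satisfies $\Phi$. Apply Theorem 14(i) to the restricted game and $\Phi'$.

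(ii) Let $H,\psi_0,\dots,\psi_{n-1}$ be the contract from (i), and extend the original game by $E_C\setminus H$. Put $O=C\times\{1\}$ and $O_j=(C\cap V_{(j+1)\bmod n})\times\{1\}$, and define

$$
\chi_j=(\Box\Diamond O_j\to\Box\Diamond\emptyset)\wedge(\psi_j\vee\Box\Diamond O).
$$

The second conjunct becomes a GR(1) formula when $O$ is added to each set in the consequent of $\psi_j$.

Player $j$ uses its strategy from (i), and restarts it after each move outside $H$. It never leaves $H$ itself, so the first conjunct holds. Either $O$ recurs, or the last restart is followed by a play that satisfies $\psi_j$. So the player realizes $\chi_j$.

If all the $\chi_j$ hold, then the play eventually stays in $H$ and satisfies all the $\psi_j$, so it satisfies $\Phi$. Hence $\bigwedge_j(\Phi\vee\chi_j)$ is equivalent to $\Phi$. ∎

To illustrate the construction, we return to the game (2) of [1], with $G_0=\{s_6\}$ and $G_1=\{s_0\}$. The only edge of player 0 that is not critical is $s_3\to s_2$, so $U$ consists of this edge. For the goal $s_6$, the remaining departure is $s_1\to s_0$, and $P^1_{1,0}=\{s_0\}$. For the goal $s_0$, it is $s_1\to s_2$, and $P^0_{1,1}=\{s_0,s_1\}$.

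Two of the four recurrence formulas in $\widehat L_1$ hold on every play. Writing $\beta$ for the history bit, what remains is equivalent to

$$
\Box\Diamond(s_0\vee s_6\vee\beta)\ \wedge\ \Box\Diamond(s_0\vee s_1\vee\beta).
$$

Player 1 guarantees this formula unconditionally. Player 0 assumes it and guarantees both goals. If player 0 instead promises never to take $s_3\to s_2$, then $\beta$ can be deleted. This is consistent with the argument in [1], which considers restrictions only on the moves of player 1.
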